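\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,hyperref,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\CLSI}{C_{\mathsf{LSI}}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sep}{\,\|\,}

\title{Universal Mirror Log-Sobolev Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic convergence guarantees for the mirror Langevin dynamics and its mean-field extension assume a mirror log-Sobolev inequality (LSI), which is known in few cases. We ask which mirror maps on a bounded convex domain satisfy this inequality for \emph{all} log-concave targets with a single constant. We show that they are exactly the mirror maps in the Zygmund class, and that the best constant is the reciprocal of an affine-invariant Zygmund seminorm, up to absolute factors. For the entropy on the simplex and the von Neumann entropy on the spectraplex, the best constant is exactly $2$ in every dimension. For convex mean-matching objectives on these domains, we deduce a uniform mirror LSI independent of dimension and temperature, and a dimension-free uniform-in-$N$ mirror LSI with linear dependence on the temperature.
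\end{abstract}

\section{Introduction}

We study the mirror log-Sobolev inequality for a probability measure $\mu$ on a bounded convex domain $\X\subset\R^d$:
\begin{equation}\label{eq:lsi}
\frac{C}{2}\,\Ent_\mu(g^2)\le \mathcal{E}_\mu(g):=\int\|\nabla g\|^2_{[\nabla^2\phi]^{-1}}\,d\mu ,
\end{equation}
where $\phi:\X\to\R$ is a mirror map. When $\mu\propto e^{-f/\lambda}$, it implies that the mirror Langevin dynamics \cite{zhang20}
\begin{equation}\label{eq:mld}
X_t=\nabla\phi^*(Y_t),\qquad dY_t=-\nabla f(X_t)\,dt+\sqrt{2\lambda\nabla^2\phi(X_t)}\,dB_t
\end{equation}
converges to $\mu$ in KL divergence at the rate $e^{-2C\lambda t}$ \cite{jiang}.

Gu and Kim \cite{gukim} extended \eqref{eq:mld} to the objective $\mathcal{L}(\mu)=F(\mu)+\lambda\Ent(\mu)$, where $F$ is linearly convex. Their mirror mean-field Langevin dynamics (MMFLD) replaces $f$ by the first variation $\frac{\delta F(\mu_t)}{\delta\mu}$, with $\mu_t=\operatorname{Law}(X_t)$. The potential now moves while the mirror map stays fixed. Their analysis therefore assumes \eqref{eq:lsi}, with one $\phi$ and one constant, for the whole family of proximal Gibbs measures $\hat\mu\propto\exp(-\frac1\lambda\frac{\delta F(\mu)}{\delta\mu})$. In their examples on the simplex and the spectraplex, all of these measures are log-concave. This suggests a question about the mirror map alone:
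\begin{center}
\emph{For which $\phi$ does \eqref{eq:lsi} hold uniformly over all log-concave $\mu$, and with what constant?}
\end{center}

The usual tools do not answer it. The Bakry--\'Emery curvature of a Hessian metric involves $\nabla f$ through the third derivatives of $\phi$. Even for the entropy on an interval, it has no lower bound that is uniform over linear potentials. Perturbing a fixed reference measure costs a factor $\exp(-\operatorname{osc}(f)/\lambda)$. Strong convexity of $f$ relative to $\phi$ gives a Poincar\'e inequality \cite{chewi20}, but not an LSI \cite{bl}. Finally, a Euclidean LSI does not transfer to strongly convex mirror maps (Proposition~\ref{prop:barrier}). Appendix~\ref{app:related} discusses earlier work in more detail.

\subsection{Contributions}

Let $C_*(\phi)$ be the best constant in \eqref{eq:lsi} that is valid for all log-concave $\mu$. Our main result (Section~\ref{sec:zygmund}) is that, up to absolute factors,
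\[
\frac{1}{C_*(\phi)}\asymp\sup_{x\pm h\in\X}\frac{\phi(x+h)-2\phi(x)+\phi(x-h)}{\|h\|_\X},
\]
where $\|\cdot\|_\X$ is the norm with unit ball $\X-\X$. No barrier makes the right side finite, but every bounded convex domain has a mirror map of Legendre type that does. We then compute $C_*$ exactly for the standard entropies. It equals $2$ on the simplex, the spectraplex and the ball (Section~\ref{sec:sharp}). Finally, we verify the log-Sobolev assumptions of \cite{gukim} for mean-matching objectives, with explicit dimension-free constants (Section~\ref{sec:mf}).

\paragraph{Notation.} The set $\X$ is nonempty, bounded, open and convex. For a domain such as the simplex, we take the relative interior and identify its affine hull with $\R^d$, $d\ge1$. A \emph{mirror map} is a $C^2$ function $\phi:\X\to\R$ with $\nabla^2\phi\succ0$. It is of \emph{Legendre type} if $\|\nabla\phi(x)\|\to\infty$ as $x\to\partial\X$. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=\langle v,Mv\rangle$, and $\Delta_h\phi(x)=\phi(x+h)-2\phi(x)+\phi(x-h)$. Measures are identified with their densities. We set $\Ent(\mu)=\int\mu\log\mu$, $\Ent_\mu(g)=\E_\mu[g\log g]-\E_\mu[g]\log\E_\mu[g]$, and $\FI_\phi(\nu\sep\mu)=4\mathcal{E}_\mu(\sqrt{\nu/\mu})$.

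\section{Preliminaries}

\subsection{The Mirror LSI}

\begin{definition}[Universal constant]
Let $\CLSI(\mu,\phi)$ be the largest $C\ge0$ such that \eqref{eq:lsi} holds for all $g\in C^1(\X)\cap L^2(\mu)$. We define
\[
C_*(\phi):=\inf\{\CLSI(\mu,\phi):\ \mu\propto e^{-V},\ V:\X\to\R\text{ convex}\},
\]
and call $\phi$ \emph{universal} if $C_*(\phi)>0$.
\end{definition}

The criterion quoted in \cite[Proposition B.1]{gukim} asserts that a Euclidean LSI implies a mirror LSI whenever $\phi$ is strongly convex. This would make every strongly convex mirror map universal. However, comparing the two energies requires an \emph{upper} bound on $\nabla^2\phi$, which a Legendre map on a bounded domain cannot have. The standard Herbst argument gives a counterexample.

\begin{proposition}\label{prop:barrier}
Let $\phi(x)=-\log(1-\|x\|^2)$ on the unit ball, which is $2$-strongly convex. If the density of $\mu$ is bounded away from zero, then $\CLSI(\mu,\phi)=0$.
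\end{proposition}
\begin{proof}
We have $\|\nabla\phi\|^2_{[\nabla^2\phi]^{-1}}=2\|x\|^2/(1+\|x\|^2)\le1$. Under an LSI, a function with bounded gradient has all exponential moments \cite[Section 5.4]{bgl}. But $\int e^{\phi}d\mu=\infty$.
\end{proof}

\subsection{Localization}

We use the following form of the localization method of \cite{pw,kls}.

\begin{theorem}[Fradelizi and Gu\'edon \cite{fg}]\label{thm:fg}
Let $v_1,v_2$ be continuous on a compact convex set $\mathcal{K}$. Consider the log-concave probability measures $\nu$ on $\mathcal{K}$, of any dimension, with $\int v_1d\nu\ge0$. If there are any, the maximum of $\int v_2d\nu$ among them is attained either at a Dirac mass, or at a measure with log-affine density on a segment which satisfies $\int v_1d\nu=0$.
\end{theorem}

Straight segments need not be geodesics of $\nabla^2\phi$. Nevertheless, restricting to them loses nothing. For distinct $p,q\in\X$, let $\psi_{pq}(t)=\phi(p+t(q-p))$. For $k\in\R$, let $\rho_k\propto e^{-kt}$ be a probability density on $[0,1]$.

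\begin{lemma}[Reduction to segments]\label{lem:needle}
$C_*(\phi)$ is the largest $C\ge0$ such that, for all $p\ne q$ in $\X$, $k\in\R$ and $u\in C^1[0,1]$,
\begin{equation}\label{eq:needle}
\frac C2\,\Ent_{\rho_k}(u^2)\le\int\frac{(u')^2}{\psi_{pq}''}\,d\rho_k .
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:needle}.

\section{Characterization of Universal Mirror Maps}\label{sec:zygmund}

The relevant quantity is an affine-invariant version of Zygmund's seminorm \cite{zygmund}.

\begin{definition}[Zygmund seminorm]
With $\|h\|_\X=\inf\{s>0:h\in s(\X-\X)\}$, let
\[
Z(\phi):=\sup\left\{\frac{\Delta_h\phi(x)}{\|h\|_\X}:\ h\ne0,\ x\pm h\in\X\right\}\in(0,\infty].
\]
\end{definition}

\begin{theorem}\label{thm:zygmund}
For every mirror map on a bounded convex domain, in any dimension,
\[
\frac{1}{300\,Z(\phi)}\le C_*(\phi)\le\frac{6144}{Z(\phi)} .
\]
In particular, $\phi$ is universal if and only if $Z(\phi)<\infty$.
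\end{theorem}

The criterion uses only the values of $\phi$. It needs neither self-concordance nor regularity of $\partial\X$. We have not optimized the two numbers.

The proof is in Appendix~\ref{app:zygmund}. In one dimension, both conditions say that $\phi'$ changes by a bounded amount each time the distance to the boundary is halved. In higher dimensions, a short chord gives little information by itself, so the upper bound also needs a comparison of arbitrary second differences with those along long chords.

The next result, proved in Appendix~\ref{app:growth}, shows how universality fits with the gradient blow-up that confines the dynamics.

\begin{proposition}\label{prop:growth}
The following hold.
\begin{enumerate}
\item[(i)] If $\phi$ is universal, then $\phi$ is bounded and $\|\nabla\phi(x)\|=O\big(\log\frac{1}{\operatorname{dist}(x,\partial\X)}\big)$ as $x\to\partial\X$.
\item[(ii)] Every $\X$ admits a smooth, strongly convex, universal mirror map of Legendre type.
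\end{enumerate}
\end{proposition}

Thus no self-concordant barrier is universal. Neither are the bounded maps $-\sum_ix_i^\alpha$ on the simplex, for $0<\alpha<1$, or $-\sqrt{1-\|x\|^2}$ on the ball. The logarithmic blow-up of the entropy gradient is the fastest allowed.

\section{Sharp Constants for Entropic Mirror Maps}\label{sec:sharp}

Entropies satisfy a pointwise strengthening of the Zygmund condition. Define
\[
\kappa(\phi):=\sup_{p\ne q}\ \sup_{0<t<1}\ t(1-t)\,\psi_{pq}''(t).
\]

\begin{theorem}\label{thm:sharp}
Every mirror map satisfies $C_*(\phi)\ge2/\kappa(\phi)$. Moreover, suppose $\X=\{x:A(x)\succ0\}$ for an affine map $A$ into the Hermitian matrices, and let
\[
\phi(x)=\Tr\big(A(x)\log A(x)\big),\qquad\tau=\sup_{x\in\X}\Tr A(x).
\]
Then $\kappa(\phi)\le\tau$, so that $C_*(\phi)\ge2/\tau$. Equality holds if there are $p,q\in\overline\X$ with $A(p)A(q)=0$ and $\Tr A(p)=\Tr A(q)=\tau$.
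\end{theorem}

The proof, in Appendix~\ref{app:sharp}, combines Lemma~\ref{lem:needle} with the following one-dimensional inequality.

\begin{lemma}\label{lem:oned}
For all $k\in\R$ and $u\in C^1[0,1]$, it holds that $\Ent_{\rho_k}(u^2)\le\int t(1-t)(u')^2d\rho_k$.
\end{lemma}

This is an LSI for zonal functions under a von Mises--Fisher law on the two-sphere. The case $k=0$ is due to Mueller and Weissler \cite{mw}, and bounds uniform in $k$ appear in \cite{zqm}. We need the exact constant, so we give a full proof in Appendix~\ref{app:oned}.

Theorem~\ref{thm:sharp} gives the following exact values, for all $n\ge2$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llc}
\hline
Domain & Mirror map & $C_*(\phi)$\\
\hline
Simplex in $\R^n$ & $\sum_ix_i\log x_i$ & $2$\\
Spectraplex of $n\times n$ matrices & $\Tr(\Sigma\log\Sigma)$ & $2$\\
Unit ball in $\R^n$ & $\sum_\pm\frac{1\pm\|x\|}{2}\log\frac{1\pm\|x\|}{2}$ & $2$\\
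Cube $(0,1)^n$ & $\sum_i[x_i\log x_i+(1-x_i)\log(1-x_i)]$ & $2/n$\\
Doubly stochastic $n\times n$ matrices & $\sum_{ij}x_{ij}\log x_{ij}$ & $2/n$\\
\hline
\end{tabular}
\end{center}
For the ball, every segment lies in a plane through the origin. On that plane, $\phi$ is the spectraplex mirror map evaluated at $\frac12\left(\begin{smallmatrix}1+x_1&x_2\\x_2&1-x_1\end{smallmatrix}\right)$, so Lemma~\ref{lem:needle} applies. We call the first three maps the \emph{standard entropies}. They satisfy
\begin{equation}\label{eq:standard}
\kappa(\phi)\le1\qquad\text{and}\qquad\nabla^2\phi(x)[h,h]\ge4\|h\|_\X^2 ,
\end{equation}
the second bound being the infinitesimal form of Pinsker's inequality.

On the simplex, the result reads
\[
\Ent_\mu(g^2)\le\int\sum_{i,j}x_i(\delta_{ij}-x_j)\,\partial_ig\,\partial_jg\;d\mu\qquad\text{for every log-concave }\mu .
\]
For example, it covers posteriors $\mu\propto\prod_j\langle a_j,x\rangle$ for mixture weights. The spectraplex version covers posteriors $\mu\propto\prod_j\Tr(E_j\Sigma)$ in quantum tomography. The constant depends on neither the dimension nor the data. Individual measures can have larger constants; the value $2$ is the exact worst case.

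\section{Log-Sobolev Inequalities for MMFLD}\label{sec:mf}

\subsection{The Mean-Field Flow}

We first verify the uniform mirror LSI used in \cite[Theorem 3.2]{gukim}.

\begin{corollary}\label{cor:mf}
Let $F$ be linearly convex. Suppose that each $\frac{\delta F(\mu)}{\delta\mu}$ is the sum of a convex function and a function of oscillation at most $B$. Then every proximal Gibbs measure satisfies $\CLSI(\hat\mu,\phi)\ge C:=e^{-B/\lambda}C_*(\phi)$. Consequently, along any solution of MMFLD satisfying the dissipation identity $\frac{d}{dt}\mathcal{L}(\mu_t)=-\lambda^2\FI_\phi(\mu_t\sep\hat\mu_t)$,
\[
\mathcal{L}(\mu_t)-\inf\mathcal{L}\le e^{-2C\lambda t}\big(\mathcal{L}(\mu_0)-\inf\mathcal{L}\big).
\]
\end{corollary}
\begin{proof}
The first claim is the Holley--Stroock perturbation principle \cite[Section 5.1]{bgl}. For the second, use the entropy sandwich $\mathcal{L}(\mu)-\inf\mathcal{L}\le\lambda\KL(\mu\sep\hat\mu)$ \cite{nws,chizat} and Gr\"onwall's inequality.
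\end{proof}

For the norm-constrained network in \cite[Section 5.3]{gukim}, the first variation is bounded. With the ball barrier used there, no proximal Gibbs measure satisfies a mirror LSI, by Proposition~\ref{prop:barrier}. With the ball entropy, all of them do, with constant $2e^{-B/\lambda}$.

\subsection{The Particle System}

\begin{assumption}[Convex mean matching]\label{asmp:mm}
The map $\phi$ is a standard entropy, and $F(\mu)=\int f\,d\mu+G(\int x\,d\mu)$. Here $f,G\in C^\infty(\X)$ are convex, and $\nabla^2G(x)[h,h]\le L\|h\|_\X^2$.
\end{assumption}

No bound on $f$ or its derivatives is needed. The simplex and spectraplex objectives of \cite[Sections 5.1--5.2]{gukim} satisfy the assumption with $L=4$ and $L=2$, respectively. Corollary~\ref{cor:mf} applies with $B=0$ and gives the rate $e^{-4\lambda t}$.

For $\mathbf{x}\in\X^N$, let $\mu_\mathbf{x}=\frac1N\sum_i\delta_{x^i}$ and $\phi^{(N)}(\mathbf{x})=\sum_i\phi(x^i)$. The Gibbs measure of the particle system is $\mu_*^{(N)}\propto\exp(-\frac N\lambda F(\mu_\mathbf{x}))$. It is log-concave, so Theorem~\ref{thm:sharp} gives the constant $2/N$. The next theorem removes the dependence on $N$, and so verifies \cite[Assumption 8]{gukim}.

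\begin{theorem}\label{thm:particles}
Under Assumption~\ref{asmp:mm}, for all $N\ge1$ and $\lambda>0$,
\[
\CLSI\big(\mu_*^{(N)},\phi^{(N)}\big)\ge\frac{4\lambda}{6\lambda+L}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:particles}, follows the Euclidean strategy of Wang \cite{wang}, which tightens a defective LSI \cite{crw} by a spectral gap \cite{glwz}. Our universal inequalities supply the one-particle estimates and cover small $N$.

\section{Conclusion}

A mirror map gives an LSI uniformly over log-concave targets exactly when it lies in the Zygmund class, and the standard entropies do so with the sharp constant $2$. Our results concern functional inequalities and continuous time. They do not bound the error of a time discretization, for which the lack of self-concordance of the entropy is a separate difficulty. We also do not know whether the dependence on $L/\lambda$ in Theorem~\ref{thm:particles} is necessary.

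\appendix

\section{Related Work}\label{app:related}

\paragraph{LSIs for Hessian metrics.} Stannat \cite{stannat} proved the mirror LSI on the simplex for Dirichlet distributions. The closest general results are those of Kolesnikov and Milman \cite{km}, who obtain weighted LSIs from curvature bounds, under structural conditions on the potential. The moment map gives a positively curved Hessian metric for a regular log-concave measure, but that metric depends on the measure \cite{kolesnikov,klartag}. Capdeville, Kim and Pal \cite{ckp} give Lyapunov conditions on a pair $(\mu,\phi)$, without tracking the dimension. Recent sampling analyses still work around the absence of a mirror LSI \cite[Section 5.2]{ccrz}. We know of no earlier characterization of universal mirror maps, and no earlier LSI covering all log-concave measures for the entropic geometry of the simplex or spectraplex.

\paragraph{Localization.} Frieze and Kannan \cite{fk} used localization for Euclidean log-Sobolev estimates in terms of the diameter, which corresponds to quadratic $\phi$. Calderon \cite{calderon} reduces LSIs to extreme one-dimensional measures under curvature and diameter bounds. The first half of the proof of Lemma~\ref{lem:needle} uses the same idea. For self-concordant metrics, localization gives isoperimetry under relative strong convexity \cite{gopi}. For the logarithmic barrier of a polytope, a Poincar\'e inequality holds uniformly over log-concave measures \cite{gsty}. By Proposition~\ref{prop:growth}, this cannot be upgraded to an LSI for any barrier.

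\paragraph{Particle systems.} Euclidean uniform-in-$N$ LSIs for linearly convex energies were proved in \cite{wang,cnz}; see \cite{monmarche} for later developments. Proposition~\ref{prop:barrier} shows that they do not transfer to mirror geometry by comparison.

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:needle}}\label{app:needle}

Suppose \eqref{eq:needle} always holds with a constant $C>0$. Let $\mu$ be log-concave, and let $\mu_\mathcal{K}$ be its normalized restriction to a compact convex $\mathcal{K}\subset\X$ of positive volume. Take $g\in C^1(\X)$ with $\int g^2d\mu_\mathcal{K}=1$, and apply Theorem~\ref{thm:fg} to
\[
v_1=1-g^2,\qquad v_2=\tfrac C2\,g^2\log g^2-\|\nabla g\|^2_{[\nabla^2\phi]^{-1}} .
\]
At a point where $v_1\ge0$, we have $v_2\le0$. On a segment $[p,q]$, put $u(t)=g(p+t(q-p))$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
(u')^2\le\psi_{pq}''\,\|\nabla g\|^2_{[\nabla^2\phi]^{-1}} .
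\end{equation}
So \eqref{eq:needle} gives $\int v_2d\nu\le0$ for every log-affine $\nu$ on $[p,q]$ with $\int v_1d\nu=0$. Hence $\int v_2d\mu_\mathcal{K}\le0$, which is \eqref{eq:lsi} for $\mu_\mathcal{K}$. Letting $\mathcal{K}\uparrow\X$ gives \eqref{eq:lsi} for $\mu$ by monotone convergence, since $g^2\log g^2\ge-1/e$.

Conversely, fix $p,q,k,u$, and write $\psi=\psi_{pq}$. Since $\psi''>0$, there is $\tilde u\in C^1(\R)$ with $u=\tilde u\circ\psi'$. Choose $g\in C_c^1(\X)$ equal to $\tilde u(\langle\nabla\phi(x),q-p\rangle)$ near $[p,q]$. On the segment, $g$ restricts to $u$ and $\nabla g$ is parallel to $\nabla^2\phi\,(q-p)$, so \eqref{eq:cs} is an equality. The log-concave measures
\[
\mu_j\propto\exp\Big(-k\frac{\langle x-p,q-p\rangle}{\|q-p\|^2}-j\operatorname{dist}(x,[p,q])^2\Big)
\]
on $\X$ converge weakly to the image of $\rho_k$ on $[p,q]$. All integrands in \eqref{eq:lsi} are bounded and continuous. Passing to the limit gives \eqref{eq:needle} with $C=C_*(\phi)$. \qed

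\subsection{Proof of Theorem~\ref{thm:zygmund}}\label{app:zygmund}

For a given segment, write $\psi=\psi_{pq}$, $d\omega=\psi''dt$, and $T(t)=\rho_k([t,1])$. We use the identity
\begin{equation}\label{eq:tent}
\Delta_\delta\psi(t)=\int(\delta-|s-t|)_+\,d\omega(s).
\end{equation}

\paragraph{Lower bound.} Let $Z=Z(\phi)<\infty$. Since $\|q-p\|_\X\le1$, we have $\Delta_\delta\psi\le Z\delta$. Taking $\delta=\min(t,1-t)$ in \eqref{eq:tent} gives $\omega([t-\frac\delta2,t+\frac\delta2])\le2Z$.

Let $\ell(t)=\log\frac t{1-t}$. On this interval $\ell'\ge\frac2{3\delta}$, so its image under $\ell$ contains $[\ell(t)-\frac13,\ell(t)+\frac13]$. Covering by such intervals gives
\begin{equation}\label{eq:mass}
\omega([s,t])\le Z\big(2+3(\ell(t)-\ell(s))\big),\qquad0<s\le t<1 .
\end{equation}

We apply the Bobkov--G\"otze criterion \cite{bg} in the form of \cite[Theorem 3]{br}. Let $m$ be the median of $\rho_k$, and put
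\[
H(t)=T(t)\log\Big(1+\frac{e^2}{T(t)}\Big)\int_m^t\frac{d\omega(s)}{\rho_k(s)},\qquad m<t<1 .
\]
The criterion states that $\Ent_{\rho_k}(u^2)\le4\max(H_+,H_-)\int(u')^2/\psi''\,d\rho_k$, where $H_+=\sup H$ and $H_-$ is the same quantity after the reflection $t\mapsto1-t$. Reflection changes $k$ to $-k$ and preserves \eqref{eq:mass}. So it suffices to bound $H$ for all real $k$.

\emph{Case $k\ge1$.} Here $\rho_k\le2k$, so $m\ge\frac1{4k}$. Put $\theta=\min(1,k(1-t))$ and $l=\log(1/\theta)$. Since $\frac\theta2\le1-e^{-k(1-t)}\le\theta$,
\[
\frac{T(t)}{\rho_k(s)}\le\frac\theta k\,e^{-k(t-s)},\qquad T(t)\ge\frac\theta2e^{-k},\qquad\log\Big(1+\frac{e^2}{T(t)}\Big)\le k+3+l\le k(4+l).
\]
If $m\le s\le t$ and $k(t-s)\le r$, then
\[
\ell(t)-\ell(s)=\log\frac ts+\log\frac{1-s}{1-t}\le4r+\log\Big(1+\frac r\theta\Big)\le5r+l .
\]
By Fubini's theorem and \eqref{eq:mass},
\[
\int_m^te^{-k(t-s)}d\omega(s)=\int_0^\infty e^{-r}\,\omega\{s\in[m,t]:k(t-s)\le r\}\,dr\le Z(17+3l).
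\]
Therefore $H(t)\le Ze^{-l}(4+l)(17+3l)\le68Z$.

\emph{Case $k<1$.} The median decreases with $k$, so $m\ge\frac14$. On $[m,1]$, the density varies by a factor of at most $e$. This is clear for $k\ge0$, and for $k<0$ it follows from $\rho_k(m)=\frac12(\rho_k(0)+\rho_k(1))$. The average of the density on $[m,1]$ is $\frac1{2(1-m)}$. Hence
\[
\rho_k\ge\frac1{2e}\ \text{ on }[m,1],\qquad T(t)\le\frac{e(1-t)}{2(1-m)} .
\]
With $l=\log(1/T(t))$, this gives $\ell(t)-\ell(m)\le\log4+\log\frac e2+l\le2+l$. Therefore $H(t)\le2eZe^{-l}(3+l)(8+3l)\le48eZ$.

In both cases $H\le131Z$. Lemma~\ref{lem:needle} now gives $C_*(\phi)\ge1/(262Z)$.

\paragraph{Upper bound.} Suppose $K:=2/C_*(\phi)<\infty$.

\emph{Step 1: the ends of a segment.} By approximation, \eqref{eq:needle} holds for Lipschitz $u$. For $0<r\le\frac14$, take
\[
I=[1-2r,1-r],\qquad k=\frac{\log2}r,\qquad u(t)=\omega(I\cap[0,t]).
\]
The right side of \eqref{eq:needle} is at most $\rho_k(1-2r)\,\omega(I)$. The function $u$ is supported on a set of measure $T(1-2r)\le e^{-k/2}$, so Jensen's inequality gives
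\[
\Ent_{\rho_k}(u^2)\ge\frac k2\int u^2d\rho_k\ge\frac k2\,T(1-r)\,\omega(I)^2=\frac18\,\rho_k(1-2r)\,\omega(I)^2 .
\]
Thus $\omega(I)\le8K$. For $0<s\le\frac14$, summing over $r=2^{-j}s$, $j\ge0$, gives $\int_{1-2s}^1(1-t)\,d\omega\le32Ks$. Apply this and \eqref{eq:tent} to the segment from $c$ to $y$. For all $y,c\in\X$ and $0<s\le\frac14$, we obtain
\begin{equation}\label{eq:radial}
0\le\phi(y)-2\phi\big(y+s(c-y)\big)+\phi\big(y+2s(c-y)\big)\le32Ks .
\end{equation}

\emph{Step 2: small increments in any direction.} Let $x\pm h\in\X$, where $h=\epsilon(p-q)$ with $p,q\in\X$ and $0<\epsilon\le\frac1{16}$. Set
\[
c=\tfrac12(p+q),\qquad s=4\epsilon,\qquad x'=x+s(c-x).
\]
Combine \eqref{eq:radial} at $y=x+h,\ x,\ x-h$ with weights $1,-2,1$. The terms at $y+2s(c-y)$ form a nonnegative second difference, which we drop. This gives
\begin{equation}\label{eq:shrink}
\Delta_h\phi(x)\le2\Delta_{(1-s)h}\phi(x')+256K\epsilon .
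\end{equation}
Let $h_p=2\epsilon(p-x')$ and $h_q=2\epsilon(q-x')$. Since $x'=(1-4\epsilon)x+2\epsilon p+2\epsilon q$, the point $y=x'-h_p=(1+2\epsilon)x'-2\epsilon p$ is a convex combination of $x,p,q$. Moreover $h_p=\frac{2\epsilon}{1+2\epsilon}(p-y)$. So \eqref{eq:radial}, applied from $y$ towards $p$, gives $\Delta_{h_p}\phi(x')\le64K\epsilon$. The same holds for $h_q$.

The function $w\mapsto\Delta_w\phi(x')$ is even and convex, and $(1-s)h=\frac{1-s}2(h_p-h_q)$ lies in the convex hull of $\pm h_p,\pm h_q$. Hence $\Delta_{(1-s)h}\phi(x')\le64K\epsilon$. By \eqref{eq:shrink}, $\Delta_h\phi(x)\le384K\epsilon$.

\emph{Step 3: all increments.} If $x\pm h\in\X$, then $\|h\|_\X<\frac12$. Step 2 applies to $h/8$ with any $\epsilon$ slightly larger than $\|h\|_\X/8$. Therefore
\[
\Delta_h\phi(x)=\sum_{|j|<8}(8-|j|)\,\Delta_{h/8}\phi(x+jh/8)\le64\cdot384K\,\frac{\|h\|_\X}8 .
\]
This proves $Z(\phi)\le3072K=6144/C_*(\phi)$. \qed

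\subsection{Proof of Proposition~\ref{prop:growth}}\label{app:growth}

(i) By Theorem~\ref{thm:zygmund}, $Z=Z(\phi)$ is finite. Fix a closed ball $\mathcal{B}\subset\X$. The midpoints $\frac12(c+y)$, for $c\in\mathcal{B}$ and $y\in\X$, lie in a compact subset of $\X$. So $\phi(y)\le2\phi(\frac{c+y}2)-\phi(c)+\frac Z2$ is bounded above. It is bounded below by convexity.

Given $x\in\X\setminus\mathcal{B}$, let $\delta=\operatorname{dist}(x,\partial\X)/(2\operatorname{diam}\X)$ and $y=x+\delta(x-c)\in\X$. On the segment from $c$ to $y$, the point $x$ has parameter $t=1/(1+\delta)$, and $\ell(t)=\log(1/\delta)$. By \eqref{eq:mass}, $|\psi'(t)-\psi'(\frac12)|\le Z(2+3\log\frac1\delta)$. Hence $|\langle\nabla\phi(x),x-c\rangle|=O(\log\frac1\delta)$, uniformly in $c\in\mathcal{B}$. Subtracting two choices of $c$ bounds $\|\nabla\phi(x)\|$.

(ii) Assume $0\in\X$, and let $\varrho$ be the gauge of $\X$. For $j\ge1$, let $\epsilon_j=2^{-j}$, and let $\eta_j$ be a standard mollifier of radius $\epsilon_j/(4\operatorname{Lip}\varrho)$. Define
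\[
\chi_j=(\varrho-1+\epsilon_j)_+*\eta_j,\qquad\phi(x)=\|x\|^2+\sum_{j\ge1}\chi_j(x).
\]
Each $\chi_j$ is smooth and convex, and vanishes on $\{\varrho\le1-2\epsilon_j\}$. So the sum is locally finite in $\X$. On $\X$ we have $0\le\chi_j\le2\epsilon_j$ and $\nabla^2\chi_j\preceq(c_0/\epsilon_j)I$, where $c_0$ does not depend on $j$. Thus
\[
\Delta_h\phi\le2\|h\|^2+\sum_j\min\big(4\epsilon_j,\ c_0\|h\|^2/\epsilon_j\big)=O(\|h\|),
\]
and $\phi$ is universal by Theorem~\ref{thm:zygmund}.

By convexity, $\langle\nabla\chi_j(x),x\rangle\ge\chi_j(x)-\chi_j(0)\ge0$. If $\varrho(x)>1-\epsilon_j/2$, then $\nabla\chi_j(x)=\nabla(\varrho*\eta_j)(x)$, and
\[
\langle\nabla\chi_j(x),x\rangle\ge(\varrho*\eta_j)(x)-(\varrho*\eta_j)(0)\ge\varrho(x)-\epsilon_j/2\ge\tfrac12 .
\]
The number of such $j$ tends to infinity as $x\to\partial\X$. Hence $\phi$ is of Legendre type. \qed

\subsection{Proof of Lemma~\ref{lem:oned}}\label{app:oned}

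As in Rothaus \cite{rothaus}, we study a minimizer of the deficit. We minimize over the tilt as well as the function.

\paragraph{Step 1: the deficit is even in the tilt.} Use the coordinate $z=2t-1$, and put
\[
d\sigma=\tfrac12dz,\qquad a=1-z^2,\qquad\Lambda(\beta)=\log\int e^{\beta z}d\sigma,\qquad d\gamma_\beta=e^{\beta z-\Lambda(\beta)}d\sigma .
\]
The claim becomes $\Ent_{\gamma_\beta}(u^2)\le\int a(u')^2d\gamma_\beta$ for all $\beta\in\R$. Normalize $\int u^2d\gamma_\beta=1$ and set $g=ue^{(\beta z-\Lambda(\beta))/2}$. Integration by parts gives
\begin{align*}
\int a(u')^2d\gamma_\beta&=\int\Big(a(g')^2+\frac{\beta^2}4ag^2-\beta zg^2\Big)d\sigma,\\
\Ent_{\gamma_\beta}(u^2)&=\int\big(g^2\log g^2-\beta zg^2\big)d\sigma+\Lambda(\beta).
\end{align*}
The terms $\beta zg^2$ cancel, and the deficit is
\[
J(g,\beta)=\int\Big(a(g')^2+\frac{\beta^2}4ag^2-g^2\log g^2\Big)d\sigma-\Lambda(\beta).
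\]
This is even in $\beta$. In particular, $J(g,\beta)=0$ whenever $g^2\sigma=\gamma_{\pm\beta}$.

Let $\mathcal{H}$ be the set of locally absolutely continuous $g$ on $(-1,1)$ with $\int g^2d\sigma=1$ and $E(g):=\int a(g')^2d\sigma<\infty$. Suppose, for a contradiction, that $J$ takes a negative value on $\mathcal{H}\times[0,\beta_0]$ for some $\beta_0$.

\paragraph{Step 2: there is a smooth positive minimizer.} Each $g\in\mathcal{H}$ has $g^2\le2$ somewhere in $[-\frac12,\frac12]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:envelope}
g(z)^2\le c_0(1+E(g))(1+|\operatorname{artanh}z|)
\end{equation}
for an absolute constant $c_0$. By Jensen's inequality, $\int g^2\log g^2d\sigma\le\log\int g^4d\sigma\le2\log(1+E(g))+O(1)$. So $E$ is bounded along a minimizing sequence. A subsequence converges locally uniformly, dominated as in \eqref{eq:envelope}, and $E$ is lower semicontinuous. Hence $J$ has a minimizer $(g,\beta)$ on $\mathcal{H}\times[0,\beta_0]$. We may take $g\ge0$.

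Varying $g$ by functions in $C^1[-1,1]$ gives, for some constant $c$,
\begin{equation}\label{eq:el}
a(z)g'(z)=-\int_{-1}^zR=\int_z^1R,\qquad R:=g\Big(\log g^2+c-\frac{\beta^2}4a\Big).
\end{equation}
By \eqref{eq:envelope}, $R\in L^2$. So $g'=O(a^{-1/2})$, and $g$ and $R$ are continuous on $[-1,1]$. For $z<1$,
\[
g'(z)=-\frac1{1-z}\int_0^1R\big(-1+s(1+z)\big)\,ds,
\]
and a symmetric formula holds for $z>-1$. Thus $R\in C^j[-1,1]$ implies $g\in C^{j+1}[-1,1]$.

Suppose $g(z_0)=0$ for some $z_0\in[-1,1]$. Then $(ag')(z_0)=0$, and $|z-z_0|=O(a(z))$ near $z_0$. Let $M(r)=\max\{g(z):|z-z_0|\le r\}$. By \eqref{eq:el}, $M(r)\le c_1\int_0^rM\log(1/M)$ for small $r$. Osgood's lemma forces $M(r)=0$ for small $r$. The zero set of $g$ is then open and closed, which contradicts $\int g^2d\sigma=1$. So $g>0$ on $[-1,1]$, and $g\in C^\infty[-1,1]$.

\paragraph{Step 3: two identities.} Put $w=g^2$, $v=w'/w$ and $S=\beta^2-v^2$. Dividing $(ag')'=-R$ by $g$ gives
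\[
zv-\tfrac12av'+\tfrac14aS=\log w+c .
\]
Differentiating, and using $S'=-2vv'$, we get
\begin{equation}\label{eq:ode}
a(v''+vv')=z(4v'-S).
\end{equation}
Direct differentiation and \eqref{eq:ode} now yield
\begin{equation}\label{eq:identities}
\big[a^2S(4v'-S)\big]'=-8a^2v(v')^2,\qquad\big[a^2(S-2v')\big]'=-2zaS .
\end{equation}

We claim that $S\ge0$. Otherwise, let $I$ be a component of $\{S<0\}\cap(-1,1)$. The first bracket in \eqref{eq:identities} vanishes at both ends of $I$, and $v$ has a constant nonzero sign on $I$. So $v'=0$ on $I$. Then \eqref{eq:ode} gives $zS=0$ on $I$, which is impossible.

The second bracket is therefore nondecreasing on $[-1,0]$ and nonincreasing on $[0,1]$. It vanishes at $\pm1$, so $v'\le S/2$. Since $w''/w=v'+v^2$, we conclude that
\begin{equation}\label{eq:concave}
w''\le\Big(\beta^2-\frac S2\Big)w\le\beta^2w .
\end{equation}

\paragraph{Step 4: varying the tilt.} If $S\equiv0$, then $v\equiv\pm\beta$ and $w\sigma=\gamma_{\pm\beta}$. This gives $J(g,\beta)=0$, whereas the minimum is negative. So $S\not\equiv0$, and in particular $\beta>0$.

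Let $W(z)=w(z)+w(-z)$ on $[0,1]$. Then $W'(0)=0$, and by \eqref{eq:concave},
\[
\big(W'\cosh\beta z-\beta W\sinh\beta z\big)'=(W''-\beta^2W)\cosh\beta z\le0,
\]
with strict inequality somewhere. Hence $W/\cosh\beta z$ is nonincreasing and not constant. Up to a constant factor, this is the likelihood ratio between the laws of $|z|$ under $w\sigma$ and $\gamma_\beta$. Since $a$ is strictly decreasing in $|z|$, Chebyshev's association inequality gives
\[
\int aw\,d\sigma>\int a\,d\gamma_\beta=\frac{2\Lambda'(\beta)}\beta ,
\]
where the equality is an integration by parts. Therefore $\partial_\beta J(g,\beta)=\frac\beta2\int aw\,d\sigma-\Lambda'(\beta)>0$. Decreasing $\beta$ slightly lowers $J$, which contradicts minimality. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Since $1/\psi_{pq}''\ge t(1-t)/\kappa(\phi)$, Lemmas~\ref{lem:needle} and~\ref{lem:oned} give $C_*(\phi)\ge2/\kappa(\phi)$.

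Now let $\phi=\Tr(A\log A)$. For $\Sigma\succ0$, consider the Kubo--Mori form on Hermitian matrices,
\[
\langle P,Q\rangle_\Sigma=\int_0^\infty\Tr\big[P(\Sigma+s)^{-1}Q(\Sigma+s)^{-1}\big]\,ds .
\]
It is symmetric, it satisfies $\langle\Sigma,Q\rangle_\Sigma=\Tr\,Q$, and it is nonnegative when $P,Q\succeq0$. Take $P=A(p)$, $Q=A(q)$, $D=Q-P$ and $\Sigma=P+tD$. Then $\psi_{pq}''(t)=\langle D,D\rangle_\Sigma$. Writing $P=\Sigma-tD$ and $Q=\Sigma+(1-t)D$, we find
\[
0\le\langle P,Q\rangle_\Sigma=\Tr\big(tP+(1-t)Q\big)-t(1-t)\psi_{pq}''(t).
\]
Hence $\kappa(\phi)\le\tau$.

For sharpness, work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$. The logarithmic mean is at most the arithmetic mean, so $\langle D,D\rangle_\Sigma\ge\sum_{ij}2|D_{ij}|^2/(\sigma_i+\sigma_j)$. By Cauchy--Schwarz, every Hermitian $Y$ satisfies
\begin{equation}\label{eq:cr}
\Tr(DY)^2\le\langle D,D\rangle_\Sigma\,\Tr(\Sigma Y^2).
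\end{equation}
Let $p,q\in\overline\X$ be as in the statement, and let $\Pi$ be the projection onto the range of $A(q)$. For $Y=\Pi-tI$, we have $\Tr(DY)=\tau$ and $\Tr(\Sigma Y^2)=\tau t(1-t)$. Choose $p_j\to p$ and $q_j\to q$ in $\X$. By \eqref{eq:cr} and continuity of the two traces, $1/\psi_{p_jq_j}''(t)\le t(1-t)/\tau+o(1)$ uniformly in $t$. Lemma~\ref{lem:needle} with $k=0$ then gives
\[
\frac{C_*(\phi)}2\Ent_{\rho_0}(u^2)\le\frac1\tau\int_0^1t(1-t)(u')^2dt .
\]
For $u=1+\epsilon(t-\frac12)$, the entropy is $\epsilon^2/6+o(\epsilon^2)$ and the integral is $\epsilon^2/6$. Hence $C_*(\phi)\le2/\tau$.

Finally, we check the second bound in \eqref{eq:standard}. When $\Tr\,\Sigma=1$, taking $Y=\operatorname{sign}D$ in \eqref{eq:cr} shows that $\langle D,D\rangle_\Sigma$ is at least the squared trace norm of $D$. For the three standard entropies, the trace norm of the matrix increment corresponding to $h$ is $2\|h\|_\X$. \qed

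\subsection{Proof of Theorem~\ref{thm:particles}}\label{app:particles}

The entropic metrics are incomplete, so we regularize them. Let $b$ be $-\sum_i\log x_i$, $-\log\det\Sigma$ or $-\log(1-\|x\|^2)$, according to the domain. It satisfies $\nabla b\nabla b^\top\preceq\vartheta\nabla^2b$ for a finite $\vartheta$. Set $\phi_\epsilon=\phi+\epsilon b$. The metric $\nabla^2\phi_\epsilon$ is complete, because $b$ is Lipschitz for it and has compact sublevel sets.

\begin{lemma}\label{lem:poincare}
Let $P_\epsilon=\frac12+4\vartheta\epsilon$. Every log-concave $\mu$ on $\X$ satisfies $\Var_\mu(g)\le P_\epsilon\int\|\nabla g\|^2_{[\nabla^2\phi_\epsilon]^{-1}}d\mu$ for all bounded $g\in C^1(\X)$.
\end{lemma}
\begin{proof}
Restrict $\mu$ to a compact convex set $\mathcal{K}$ and center $g$. Apply Theorem~\ref{thm:fg} with
\[
v_1=g,\qquad v_2=g^2-g\max_\mathcal{K}g-P_\epsilon\|\nabla g\|^2_{[\nabla^2\phi_\epsilon]^{-1}} .
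\]
Again $v_2\le0$ wherever $v_1\ge0$. As in Appendix~\ref{app:needle}, it remains to prove $\int u^2d\rho_k\le P_\epsilon\int(u')^2/w\,d\rho_k$ when $\int u\,d\rho_k=0$. Here $w=\psi''+\epsilon\zeta''$, and $\psi,\zeta$ are the restrictions of $\phi,b$ to a segment.

Let $y\in C^1[0,1]$ vanish at both ends, and put $a=t(1-t)$. Integration by parts gives
\[
\int(y')^2-2\int\frac{y^2}a=\int a^2\big((y/a)'\big)^2\ge0,\qquad\int\zeta''y^2=-2\int\zeta'yy'\le2\Big(\vartheta\int\zeta''y^2\int(y')^2\Big)^{1/2}.
\]
Since $\psi''\le1/a$, it follows that $\int wy^2\le P_\epsilon\int(y')^2$.

Following Payne and Weinberger \cite{pw}, take $y(t)=\rho_k(t)^{-1/2}\int_t^1u\,d\rho_k$. Then $\int u^2d\rho_k=\int(y'-ky/2)^2\ge\int(y')^2$. Therefore
\[
\int u^2d\rho_k=\int u'\sqrt{\rho_k}\,y\le\Big(\int\frac{(u')^2}w\,d\rho_k\Big)^{1/2}\Big(P_\epsilon\int u^2d\rho_k\Big)^{1/2}.\qedhere
\]
\end{proof}

Write $\pi=\mu_*^{(N)}=e^{-U}$, and let $\mathcal{E}$ be its energy for $\phi^{(N)}$. By truncation, it suffices to treat bounded $g\in C^1(\X^N)$. The measure $\pi$ is log-concave, and so are its conditionals $\pi_i=\pi(\cdot\mid\mathbf{x}^{-i})$.

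\paragraph{Step 1: small $N$.} We have $\kappa(\phi^{(N)})\le N$. If $N<L/(4\lambda)$, Theorem~\ref{thm:sharp} gives the constant $2/N>8\lambda/L$, which suffices. From now on, assume $N\ge L/(4\lambda)$.

\paragraph{Step 2: a defective LSI.} Let $\nu=g^2\pi$ be a probability measure, with conditionals $\nu_i$. Let $\xi$ be the one-particle marginal of $\pi$, and put $\mathcal{L}^{(N)}(\nu)=N\E_\nu F(\mu_\mathbf{x})+\lambda\Ent(\nu)$. The function $f$ is bounded below, and $G$ and $g$ are bounded, so all energies and entropies of measures below are finite.

The measure $\pi_i$ minimizes $\Psi_i(m)=N\int F(\mu_\mathbf{x})\,dm(x^i)+\lambda\Ent(m)$. Hence
\begin{equation}\label{eq:gibbs}
\lambda\KL(\nu_i\sep\pi_i)=\Psi_i(\nu_i)-\Psi_i(\pi_i)\ge\Psi_i(\nu_i)-\Psi_i(\xi).
\end{equation}
Let $\bar x=\frac1N\sum_ix^i$. Since $\|y-x^i\|_\X\le1$, replacing $x^i$ by $y$ increases $NF(\mu_\mathbf{x})$ by at most
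\[
f(y)-f(x^i)+\langle\nabla G(\bar x),y-x^i\rangle+\frac L{2N}.
\]
Average over $y\sim\xi$ and sum over $i$. By convexity of $G$, the result is at most $N(F(\xi)-F(\mu_\mathbf{x}))+L/2$. The chain rule gives $\sum_i\E_\nu\Ent(\nu_i)\ge\Ent(\nu)$. So \eqref{eq:gibbs} implies
\[
\lambda\sum_i\E_\nu\KL(\nu_i\sep\pi_i)\ge\mathcal{L}^{(N)}(\nu)-N\mathcal{L}(\xi)-\frac L2\ge\lambda\KL(\nu\sep\pi)-\frac L2 .
\]
The last step uses $N\mathcal{L}(\xi)\le\mathcal{L}^{(N)}(\pi)$, which follows from Jensen's inequality and $N\Ent(\xi)\le\Ent(\pi)$.

By Theorem~\ref{thm:sharp}, each $\pi_i$ satisfies \eqref{eq:lsi} with $C=2$. So the left side is at most $\lambda\mathcal{E}(g)$. By homogeneity,
\begin{equation}\label{eq:defective}
\Ent_\pi(g^2)\le\mathcal{E}(g)+\frac L{2\lambda}\int g^2d\pi .
\end{equation}

\paragraph{Step 3: a spectral gap.} Let $g\in C_c^\infty(\X^N)$, and define
\[
M_i=\nabla^2\phi_\epsilon(x^i),\qquad w_i=M_i^{-1}\nabla_ig,\qquad\mathsf{L}_ig=\nabla_i\cdot w_i-\langle\nabla_iU,w_i\rangle,\qquad\mathcal{E}_i=\int\|w_i\|_{M_i}^2d\pi .
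\]
We have $\mathcal{E}_i=-\int(g-\E_{\pi_i}g)\,\mathsf{L}_ig\,d\pi$. Cauchy--Schwarz and Lemma~\ref{lem:poincare} for $\pi_i$ give $\int(\mathsf{L}_ig)^2d\pi\ge\mathcal{E}_i/P_\epsilon$. For $i\ne j$, two integrations by parts give
\[
\int\mathsf{L}_ig\,\mathsf{L}_jg\,d\pi=\int\Big(\big\|M_i^{-1/2}\nabla_{ij}^2g\,M_j^{-1/2}\big\|_\mathsf{F}^2+\frac1{\lambda N}\nabla^2G(\bar x)[w_i,w_j]\Big)d\pi .
\]
By convexity of $G$, Assumption~\ref{asmp:mm} and \eqref{eq:standard},
\[
\sum_{i\ne j}\nabla^2G[w_i,w_j]\ge-\sum_i\nabla^2G[w_i,w_i]\ge-\frac L4\sum_i\|w_i\|_{M_i}^2 .
\]
Thus $\mathsf{L}=\sum_i\mathsf{L}_i$ satisfies
\[
\int(\mathsf{L}g)^2d\pi\ge\gamma_\epsilon\sum_i\mathcal{E}_i,\qquad\gamma_\epsilon:=\frac1{P_\epsilon}-\frac L{4\lambda N},
\]
and $\gamma_\epsilon>0$ for small $\epsilon$.

On a complete weighted manifold, $\mathsf{L}$ is essentially self-adjoint on $C_c^\infty$, and its form domain contains all bounded $C^1$ functions of finite energy \cite[Section 3.2]{bgl}. So the spectrum of $-\mathsf{L}$ lies in $\{0\}\cup[\gamma_\epsilon,\infty)$, and its kernel consists of the constants. The energy for $\phi_\epsilon$ is at most that for $\phi$. Hence $\gamma_\epsilon\Var_\pi(g)\le\mathcal{E}(g)$ for all bounded $C^1$ functions $g$. As $\epsilon\to0$, we have $\gamma_\epsilon\to2-L/(4\lambda N)\ge1$. Therefore $\Var_\pi(g)\le\mathcal{E}(g)$.

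\paragraph{Step 4: tightening.} Rothaus's lemma \cite[Lemma 5.1.4]{bgl} states that $\Ent_\pi(g^2)\le\Ent_\pi((g-\E_\pi g)^2)+2\Var_\pi(g)$. Applying \eqref{eq:defective} to $g-\E_\pi g$ and using Step 3, we obtain
\[
\Ent_\pi(g^2)\le\Big(3+\frac L{2\lambda}\Big)\mathcal{E}(g).
\]
This is \eqref{eq:lsi} with $C=4\lambda/(6\lambda+L)$. \qed

\end{document}
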